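# Optimal Regret Bounds for Forward-Backward Splitting with Component-wise Lazy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online convex optimization with sparse gradients and a decomposable regularizer. The CL-FOBOS method of Togari and Yamashita changes only the variables that occur in the current loss function. They proved an $\mathcal O(\sqrt T)$ regret bound, assuming that every variable occurs at least once in every $K$ iterations and that the regularizer has bounded subgradients. Their bound depends on $K$ and on the dimension.

We determine the cost of this lazy evaluation. If the samples are independent or randomly shuffled, it costs only a constant factor. The expected regret is at most $\sqrt{11}\,DG\sqrt T$, where $D$ bounds the solution and $G$ bounds the feature vectors. No assumption on $K$ is needed, and the bound does not depend on the dimension, the feature frequencies, or the regularizer. For strongly convex regularizers it becomes logarithmic in $T$.

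For an arbitrary order, we prove the bound $DG\sqrt{(K+1)T/2}$ and a refinement for L1 regularization. A lower bound shows that the refinement is optimal, up to an absolute constant, among all methods that change only the variables in the current loss.

**Keywords:** online optimization; regret analysis; lazy evaluation; random order; minimax lower bound

## 1 Introduction

Our subject is the problem

$$\min_x\ \sum_{t=1}^T\{f_t(x)+r(x)\},\qquad r(x)=\sum_{i=1}^n r^i(x^{(i)}), \tag{1}$$

where the losses $f_t:\mathbb R^n\to\mathbb R$ are convex and differentiable and each $r^i$ is convex. The standard example combines the logistic loss $f_t(x)=\log(1+\exp(-b_t\langle a_t,x\rangle))$ of a sparse feature vector $a_t$ with $r(x)=\lambda\|x\|_1$.

An online method chooses $x_t$ before it sees $f_t$. Its regret against a point $u$ is

$$R(T;u)=\sum_{t=1}^T\{f_t(x_t)+r(x_t)-f_t(u)-r(u)\}.$$

We write $R(T)=R(T;x_*)$, where $x_*$ solves (1).

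The forward-backward splitting method (FOBOS) [6, 7] has regret $\mathcal O(DG\sqrt T)$, but its proximal step acts on all $n$ variables. Let $I_t$ be a set containing the support of $g_t=\nabla f_t(x_t)$. We call a method *local* if

$$x_{t+1}^{(i)}=x_t^{(i)}\quad\text{for all } i\notin I_t.$$

A local method pays for $r^i(x_t^{(i)})$ at every iteration, including those at which it cannot change the variable.

Togari and Yamashita [15] introduced a local version of FOBOS, called CL-FOBOS. Their main theorem gives $R(T)=\mathcal O(\sqrt T)$ when the gaps between occurrences of each variable are at most a constant $K$. This hypothesis is restrictive. If $|I_t|\le s$, it forces $K\ge n/s$ once $T>K$. Under independent sampling, it fails almost surely as $T\to\infty$ unless every feature is always present.

We strengthen their theorem in three ways.

1. **Arbitrary order (Theorem 1).** The regret is $\mathcal O(DG\sqrt{KT})$, with no dependence on $n$ and no bound on $\partial r$. With a constant stepsize, the iterates need not be assumed bounded.
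2. **Random order (Theorem 2).** The gap assumption can be removed entirely. CL-FOBOS attains, up to absolute constants, the $\sqrt T$, frequency-adaptive, and logarithmic rates of methods that update every variable.
3. **Optimality (Theorem 4).** For $r=\lambda\|\cdot\|_1$ and $s$-sparse gradients with entries bounded by $\bar\gamma>2\lambda$, the minimax regret of local methods is
$$\Theta\Big(D\sqrt{T\big(s\bar\gamma^2+K\min\{n\lambda^2,\ s\bar\gamma\lambda\}\big)}\Big)\qquad(9n/s\le K\le T/100).$$
CL-FOBOS attains this value. In particular, the dependence on $K$ cannot be removed for arbitrary orders.

Section 2 collects background material, and Section 3 states the algorithm and the earlier bound. Section 4 proves the upper bounds, Section 5 proves the lower bound, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $[a]_+=\max\{a,0\}$. Iteration $t$ is a *visit* to coordinate $i$ if $i\in I_t$.

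## 2 Preliminaries

### 2.1 Forward-Backward Splitting

We use the following normalization throughout.

**Assumption 1.** *Each $r^i:\mathbb R\to[0,+\infty]$ is closed and convex with $r^i(0)=0$, and $x_1=0$.*

This covers L1, squared L2 and elastic net penalties, with or without box constraints containing the origin. For one coordinate and $w>0$, put

$$\Phi_w(y)=\min_\xi\big\{w\,r^i(\xi)+\tfrac12(\xi-y)^2\big\}.$$

Let $P_w(y)$ be the minimizer, let $S_w(y)=y-P_w(y)$, and set $\Phi_0=S_0=0$. FOBOS performs $x_{t+1}^{(i)}=P_{\alpha_t}(x_t^{(i)}-\alpha_tg_t^{(i)})$ for every $i$. We need three standard facts.

**(P1)** $P_w$ and $S_w$ are nondecreasing, are 1-Lipschitz, and vanish at $0$. Hence $|y|=|P_w(y)|+|S_w(y)|$. The function $\Phi_w$ is convex with derivative $S_w$. See [2].

**(P2)** If $r^i$ is $\mu$-strongly convex with $\mu\ge0$, then for every $u$,
$$\Phi_w(y)+\tfrac{1+\mu w}{2}(P_w(y)-u)^2\le w\,r^i(u)+\tfrac12(y-u)^2.$$
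This holds because the function being minimized is $(1+\mu w)$-strongly convex.

**(P3)** If $0\le w'<w$, then
$$0\le(w-w')\,r^i(P_w(y))\le\Phi_w(y)-\Phi_{w'}(y).$$
To see this, insert $\xi=P_w(y)$ in the definition of $\Phi_{w'}(y)$.

### 2.2 Lazy Evaluations

Two other approaches avoid a dense proximal step.

The first brings a variable up to date immediately before it is read [3, 7, 10, 11]. Its exact versions simulate a dense method and inherit its regret bound. That bound concerns the implicit dense iterate, which differs from the vector held in memory. The simulation needs a fast formula for compositions of proximal maps, and it must know the relevant variables before evaluating the gradient. CL-FOBOS needs neither, and it generates a different sequence.

The second approach is local and multiplies $r^i$ by the inverse frequency of feature $i$. Pedregosa, Leblond and Lacoste-Julien [13] analyze it for finite sums with a smooth, strongly convex loss. It requires the frequencies in advance. Theorem 2 shows that, for the purpose of regret, the single most recent gap can replace the inverse frequency.

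Online convex optimization in random order is studied in [8, 14], without the locality constraint. We know of no earlier gap-free regret bound for CL-FOBOS and no earlier lower bound specific to local methods.

## 3 FOBOS with Component-wise Lazy Evaluation

Let $p_t^{(i)}$ be the last visit to $i$ before iteration $t$, or $0$ if there is none. Given stepsizes $\alpha_t^{(i)}$, define

$$A_t^{(i)}=\sum_{j=p_t^{(i)}+1}^{t}\alpha_j^{(i)}.$$

**Algorithm 1** (CL-FOBOS, in the aggregated form [15, (10)])

> **Step 0:** Put $x_1=0$ and $t=1$.
>
> **Step 1:** Obtain $g_t$ and $I_t$.
>
> **Step 2:** For $i\in I_t$, put $x_{t+1}^{(i)}=P_{A_t^{(i)}}\big(x_t^{(i)}-\alpha_t^{(i)}g_t^{(i)}\big)$. Keep the other coordinates, increase $t$, and go to Step 1.

We call this the *ordinary start*. In the variant with a *delayed start*, each coordinate is left at $0$ on its first visit. That visit still counts in the definition of $p_t^{(i)}$.

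We consider four stepsize rules.

- **(S1)** $\alpha_t^{(i)}=\alpha$.
- **(S2)** $\alpha_t^{(i)}=\alpha_0/\sqrt t$.
- **(S3)** $\alpha_t^{(i)}=\alpha_0/\sqrt{1+\#\{j<t: i\in I_j\}}$.
- **(S4)** $\alpha_t^{(i)}=1/(\mu\max\{1,p_t^{(i)}\})$, when $r$ is $\mu$-strongly convex.

Rule (S2) with the ordinary start is the method analyzed in [15]. Rule (S3) is a counting version of the per-coordinate stepsizes of [4, 12], and (S4) adapts the stepsize $1/(\mu t)$ of [9].

Under every rule, $\alpha_t^{(i)}$ is nonincreasing in $t$ and is determined by $t$ and the earlier visits to $i$. An iteration needs $|I_t|$ scalar proximal maps and $\mathcal O(|I_t|)$ other operations.

For comparison, the explicit bound in the proof of [15, Theorem 1] is

$$2GD+\Big(\frac{D^2}{2\alpha_0}+7G^2\alpha_0\Big)\sqrt T+\mathcal O\big(K^{5/2}+K^2\log T+nK\big), \tag{2}$$

where $\mathcal O$ hides bounds on the values of the $r^i$. The first two terms come from applying the FOBOS bound to regularizers multiplied by $A_t^{(i)}/\alpha_t$, a factor that can reach $K$ or more. Thus $G$ in (2) has to bound the subgradients of these rescaled regularizers. With the best $\alpha_0$, that argument gives a leading term of order $K\sqrt T$. The conclusion $\mathcal O(\sqrt T)$ for fixed $K$ is unaffected, but Remark 3 shows that the coefficient cannot be independent of $K$.

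## 4 Regret Bounds of CL-FOBOS

We begin with arbitrary orders.

**Assumption 2.** *For all $i$ and $t\le T$, we have $t-p_t^{(i)}\le K$ and $\|g_t\|\le G$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and use the ordinary start. Put $C=(K+1)G^2/4$. If every $r^i$ is $\lambda$-Lipschitz on its domain and $\|g_t\|_1\le H$, one may instead put*
$$C=G^2+(K-1)\min\{n\lambda^2,\lambda H\}.$$

*(a) Under (S1), every $u\in\operatorname{dom}r$ satisfies*
$$R(T;u)\le\frac{\|u\|^2}{2\alpha}+\alpha CT.$$
*In particular, if $\|x_*\|\le D$ and $\alpha=D/\sqrt{2CT}$, then $R(T)\le D\sqrt{2CT}$.*

*(b) Under (S2), if $\|x_t-x_*\|\le D$ for $t\le T$, then*
$$R(T)\le\Big(\frac{D^2}{2\alpha_0}+2\alpha_0C\Big)\sqrt T+\frac{K-1}{2}(1+\log T)\,r(x_*).$$

The next assumption places no restriction on the gaps.

**Assumption 3.** *There are a filtration $(\mathcal F_t)$ and random vectors $\gamma_t\in[0,\infty)^n$ such that $f_t$ and $\gamma_t$ are $\mathcal F_t$-measurable, and the following hold for all $i$ and $t$.*

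*(i) $|\nabla^{(i)}f_t(x)|\le\gamma_t^{(i)}$ on $\operatorname{dom}r$, and $I_t=\{i:\gamma_t^{(i)}>0\}$.*

*(ii) Conditionally on $\mathcal F_{t-1}$, the sequence $\gamma_t^{(i)},\dots,\gamma_T^{(i)}$ is exchangeable.*

*(iii) $\mathrm E\|\gamma_t\|^2\le G^2$.*

For example, let $f_t$ be a 1-Lipschitz convex function of $\langle a_t,x\rangle$, and put $\gamma_t^{(i)}=|a_t^{(i)}|$. Assumption 3 holds with $G^2=\mathrm E\|a_1\|^2$ if the $a_t$ are i.i.d., or if they are a random permutation of any fixed data set. The label at time $t$ may be chosen by an adversary who knows the past and $a_t$. For the logistic loss, $I_t$ is exactly the support of $g_t$. Hence the experiments in [15] are covered.

Below, $N_i$ is the number of visits to $i$, and $\bar\gamma$, where it appears, is an upper bound on all $\gamma_t^{(i)}$. Hypotheses on distances hold almost surely.

**Theorem 2.** *Let Assumptions 1 and 3 hold.*

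*(a) Use (S1) and the ordinary start. For every random $u\in\operatorname{dom}r$ with $\|u\|\le D$,*
$$\mathrm ER(T;u)\le\frac{D^2}{2\alpha}+\frac{11}2\alpha G^2T.$$
*In particular, if $\|x_*\|\le D$ and $\alpha=D/(G\sqrt{11T})$, then*
$$\mathrm ER(T)\le\sqrt{11}\,DG\sqrt T.$$

*(b) Use (S2), and suppose that $\|x_t-x_*\|\le D$ for $t\le T$. With the delayed start,*
$$\mathrm ER(T)\le\Big(\frac{D^2}{2\alpha_0}+11\alpha_0G^2+3DG\Big)\sqrt T.$$
*With the ordinary start, the same bound holds after adding $\alpha_0n\bar\gamma^2$.*

*(c) Use (S3) and the ordinary start. If $\|x_t-x_*\|_\infty\le D_\infty$ for $t\le T$, then*
$$\mathrm ER(T)\le\Big(\frac{D_\infty^2}{2\alpha_0}+11\alpha_0\bar\gamma^2\Big)\sum_{i=1}^n\mathrm E\sqrt{N_i}.$$

*(d) If $r$ is $\mu$-strongly convex with $\mu>0$, then (S4) with the delayed start gives*
$$\mathrm ER(T)\le\frac{G^2}{2\mu}(15+11\log T).$$

The dependence on feature frequencies in (c) is the one known to be minimax optimal for sparse data [5].

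### 4.1 Decomposition of the Regret

Fix a coordinate and drop its superscript from $x_t,g_t,\gamma_t,\alpha_t,A_t,u$ and $r$. Norms still refer to full vectors, and $\sum_i$ sums over coordinates.

Let $\tau_1<\dots<\tau_N$ be the visits up to time $T$, and put $\tau_0=0$. The $m$th *block* is $B_m=\{\tau_{m-1}+1,\dots,\tau_m\}$, and its length is $k_m$. Put $y_0=0$ and

$$\eta_m=\alpha_{\tau_m},\quad \bar\eta_m=\alpha_{\tau_{m-1}+1},\quad w_m=A_{\tau_m},\quad y_m=x_{\tau_m+1},\quad z_m=y_{m-1}-\eta_mg_{\tau_m}.$$

Then $x_t=y_{m-1}$ on $B_m$, and $w_m\ge k_m\eta_m$. For $t\le\tau_N$, let $\sigma(t)$ be the first visit at or after $t$.

The symbol $\sum'$ denotes a sum over $1\le m\le N$ for the ordinary start and over $2\le m\le N$ for the delayed start. For these indices, $y_m=P_{w_m}(z_m)$. Define

$$\Delta={\sum}'\frac{(y_{m-1}-u)^2-(1+\mu w_m)(y_m-u)^2}{2\eta_m},\qquad Q=\frac12{\sum}'\eta_mg_{\tau_m}^2,$$

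$$\Lambda=\sum_{t=1}^Tr(x_t)-{\sum}'\frac{\Phi_{w_m}(z_m)}{\eta_m},\qquad W={\sum}'\Big(\frac{w_m}{\eta_m}-k_m\Big).$$

We take $\mu=0$ except in the proof of Theorem 2(d). Finally, let $\Xi=|g_{\tau_1}u|-\tau_1r(u)$ if the start is delayed and $N\ge1$, and let $\Xi=0$ otherwise.

**Lemma 1.** *For every $u\in\operatorname{dom}r$,*
$$R(T;u)\le\sum_i\{\Delta+Q+\Lambda+W\,r(u)+\Xi\}.$$

*Proof.* By convexity, $R(T;u)$ is at most the sum over coordinates of

$$\sum_{m=1}^Ng_{\tau_m}(y_{m-1}-u)+\sum_{t=1}^Tr(x_t)-T\,r(u).$$

Apply (P2) at $z_m$, expand $(z_m-u)^2$, and divide by $\eta_m$. Summation gives

$${\sum}'g_{\tau_m}(y_{m-1}-u)\le\Delta+Q+{\sum}'\frac{w_m\,r(u)-\Phi_{w_m}(z_m)}{\eta_m}.$$

For the ordinary start, conclude with $r(u)\ge0$ and $\sum'k_m\le T$. For the delayed start with $N\ge1$, we have $\sum'k_m\le T-\tau_1$, and the omitted first term is $-g_{\tau_1}u$. The case $N=0$ is immediate. □

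This is the usual one-step argument for composite mirror descent [6], except that $\Lambda$ retains the quadratic part of $\Phi_{w_m}$. That part will pay for the lazy evaluation.

The terms $\Delta$ and $W$ are elementary. Under (S1) and (S2),
$$\sum_i\Delta=\sum_{t=1}^T\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\alpha_t}.$$
Summation by parts yields

$$\sum_i\Delta\le\frac{\|u\|^2}{2\alpha}\ \text{ under (S1)},\qquad \sum_i\Delta\le\frac{\sqrt T}{2\alpha_0}\max_{t\le T}\|x_t-u\|^2\ \text{ under (S2)}. \tag{3}$$

Rules (S1), (S3) and (S4) are constant on blocks, so they give $W=0$. Under (S2),

$$0\le W\le\sum_{t\le\tau_N}\Big(\sqrt{\sigma(t)/t}-1\Big). \tag{4}$$

The main task is to bound $\Lambda$.

### 4.2 Arbitrary Order

**Lemma 2.** *In the setting of Theorem 1, if $I_T=\{1,\dots,n\}$, then $\sum_i(Q+\Lambda)\le C\sum_{t=1}^T\alpha_t$.*

*Proof.* Put $\rho_m=r(y_m)$ and $e_m=|z_m-y_m|$. We have $\tau_N=T$ and
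$$\frac{\Phi_{w_m}(z_m)}{\eta_m}\ge k_m\rho_m+\frac{e_m^2}{2\eta_m},\qquad \sum_m(\rho_{m-1}-\rho_m)=-\rho_N\le0.$$
Therefore

$$\Lambda\le\sum_m\Big\{(k_m-1)(\rho_{m-1}-\rho_m)-\frac{e_m^2}{2\eta_m}\Big\}. \tag{5}$$

The sequence $(\rho_m)$ is nonnegative and starts at zero, so its total decrease is at most its total increase. Hence

$$\Lambda\le(K-1)\sum_m[\rho_m-\rho_{m-1}]_+. \tag{6}$$

Since $(z_m-y_m)/w_m\in\partial r(y_m)$,

$$w_m(\rho_m-\rho_{m-1})\le(z_m-y_m)(y_m-y_{m-1})\le\tfrac14(z_m-y_{m-1})^2=\tfrac14\eta_m^2g_{\tau_m}^2.$$

As $w_m\ge\eta_m$, inequality (6) gives $\sum_i\Lambda\le\frac14(K-1)G^2\sum_t\alpha_t$. Adding $\sum_iQ\le\frac12G^2\sum_t\alpha_t$ proves the claim for the first value of $C$.

Now let $r$ be $\lambda$-Lipschitz on its domain. By (P1),
$$\rho_m\le r(P_{w_m}(y_{m-1}))+\lambda\eta_m|g_{\tau_m}|\le\rho_{m-1}+\lambda\eta_m|g_{\tau_m}|.$$
Thus (6) gives $\sum_i\Lambda\le(K-1)\lambda H\sum_t\alpha_t$.

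Alternatively, $\rho_{m-1}-\rho_m\le\lambda(\eta_m|g_{\tau_m}|+e_m)$. Maximizing over $e_m$ bounds the $m$th term of (5) by

$$\eta_m\Big\{(k_m-1)\lambda|g_{\tau_m}|+\tfrac12(k_m-1)^2\lambda^2\Big\}\le\tfrac12\eta_mg_{\tau_m}^2+(K-1)\lambda^2w_m.$$

Since $\sum_mw_m=\sum_t\alpha_t$, we obtain $\sum_i\Lambda\le\{\frac12G^2+(K-1)n\lambda^2\}\sum_t\alpha_t$. These two estimates, together with the bound on $Q$, give the second value of $C$. □

*Proof of Theorem 1.* Enlarging $I_T$ changes only $x_{T+1}$, so we may assume $I_T=\{1,\dots,n\}$. Part (a) follows from Lemmas 1 and 2 and (3).

For (b), use in addition $\sum_t\alpha_t\le2\alpha_0\sqrt T$. The $t$th term of (4) is at most $(\sigma(t)-t)/(2t)\le(K-1)/(2t)$, so $W\le(K-1)(1+\log T)/2$. □

**Remark 1.** For a starting point $x_1\in\operatorname{dom}r$ other than zero, the right-hand sides of (5) and (6) increase by $\rho_0$ and $K\rho_0$, respectively. Theorem 1 then holds with $K\,r(x_1)$ added and with $\|u-x_1\|$ in place of $\|u\|$.

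### 4.3 Random Order

The cost of a stored value depends on the length of the *next* block, whereas the algorithm regularizes according to the *previous* block. In random order, the probability of a visit and the expected time until the following visit are reciprocal. This lets us replace the cost of the stored values by the cost of a hypothetical update at every iteration. The idea is a finite-population analogue of the principle that Poisson arrivals see time averages [17].

The next lemma bounds the cost of these hypothetical updates within a block. We maximize over the gradient because it depends on the other coordinates and can be correlated with the block length.

**Lemma 3.** *Let $\alpha_1\ge\dots\ge\alpha_k>0$, $A_j=\alpha_1+\dots+\alpha_j$, $y\in\mathbb R$, and $|g|\le c$. Then*

$$\sum_{j=1}^k\max_{|h|\le c}r\big(P_{A_j}(y-\alpha_jh)\big)\le\frac{\Phi_{A_k}(y-\alpha_kg)}{\alpha_k}+2c\,|S_{A_k}(y)|+\alpha_1c^2.$$

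*Proof.* After reflecting $r$ if necessary, assume $y\ge0$. The function $r\circ P_w$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Hence the $j$th maximum is at most
$$r(P_{A_j}(y+\alpha_jc))+r(P_{A_j}(-\alpha_jc)).$$

Put $A_0=0$ and $\psi_j(e)=\int_0^1S_{A_j}(y+\theta e)\,d\theta$. By (P1), $\psi_j$ is $\frac12$-Lipschitz, $\psi_0=0$, and $\Phi_{A_j}(y+e)=\Phi_{A_j}(y)+e\psi_j(e)$. Property (P3) now gives

$$r(P_{A_j}(y+\alpha_jc))\le\frac{\Phi_{A_j}(y)-\Phi_{A_{j-1}}(y)}{\alpha_j}+c\{\psi_j(\alpha_jc)-\psi_{j-1}(\alpha_jc)\}.$$

The fractions have nonnegative numerators, so their sum is at most $\Phi_{A_k}(y)/\alpha_k$. With $\alpha_{k+1}=0$, the expressions in braces sum to

$$\psi_k(0)+\sum_{j=1}^k\{\psi_j(\alpha_jc)-\psi_j(\alpha_{j+1}c)\}\le S_{A_k}(y)+\tfrac12\alpha_1c.$$

Consequently,
$$\sum_jr(P_{A_j}(y+\alpha_jc))\le\frac{\Phi_{A_k}(y)}{\alpha_k}+c\,S_{A_k}(y)+\tfrac12\alpha_1c^2.$$
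The same estimate for the reflected function at $y=0$ gives $\sum_jr(P_{A_j}(-\alpha_jc))\le\frac12\alpha_1c^2$.

Finally, convexity gives $\Phi_{A_k}(y)\le\Phi_{A_k}(y-\alpha_kg)+\alpha_kc\,S_{A_k}(y)$. Combining the last three inequalities proves the lemma. □

Let $v=N^{-1}\sum_{t=1}^T\gamma_t^2$, with $v=0$ if $N=0$. Let $\mathcal H$ be the $\sigma$-field generated by the visit times and the multiset $\{\gamma_1,\dots,\gamma_T\}$. Given $\mathcal H$, the stepsizes are fixed and the positive values $\gamma_{\tau_m}$ are in uniformly random order. In particular, $\mathrm E[\gamma_{\tau_m}^2\mid\mathcal H]=v$. For deterministic weights $\omega_t\ge0$, it follows that

$$\sum_i\mathrm E\Big[v\sum_{m=1}^N\omega_{\tau_m}\Big]=\sum_{t=1}^T\omega_t\,\mathrm E\|\gamma_t\|^2\le G^2\sum_{t=1}^T\omega_t. \tag{7}$$

**Lemma 4.** *Under Assumptions 1 and 3, each of the four rules and either start satisfy*
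$$\mathrm E[Q+\Lambda]\le\mathrm E\Big[v\,{\sum}'\big(\tfrac92\eta_m+\bar\eta_m\big)\Big].$$

*Proof.* The terms subtracted in $\Lambda$ are integrable. Indeed, $0\le\Phi_w(z)\le z^2/2$, we have $|z_m|\le\sum_t\alpha_t\gamma_t$, and the stepsizes take finitely many values.

Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the multiset $\{\gamma_t,\dots,\gamma_T\}$, and let $\nu_t$ be the number of positive entries in this multiset. Given $\mathcal G_t$, the remaining visits form a uniform $\nu_t$-subset of $\{t,\dots,T\}$. Independently of this subset, the positive values are in uniformly random order.

*Step 1: the cost of the stored values.* Put
$$U_t(c)=\max_{|h|\le c}r\big(P_{A_t}(x_t-\alpha_th)\big).$$
For the delayed start, put $U_t=0$ instead if there was no visit before $t$. In both cases, the function $U_t$ is determined by $\mathcal F_{t-1}$, and $r(x_{t+1})\le U_t(\gamma_t)$ at every visit.

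If $t$ is a visit, let $L_t$ be the distance from $t$ to the following visit, or to $T+1$ if there is none. Otherwise let $L_t=0$. The coordinate is zero up to its first visit, so

$$\sum_{t=1}^Tr(x_t)\le\sum_{t\le\tau_N}L_t\,U_t(\gamma_{\sigma(t)}).$$

Condition on $\mathcal G_t$, on the event $\{t\le\tau_N\}=\{\nu_t\ge1\}$. Iteration $t$ is a visit with probability $\nu_t/(T-t+1)$. If it is, the $\nu_t$ spacings formed by the remaining visits and $T+1$ are exchangeable and sum to $T-t+1$. Hence

$$\mathrm E[L_t\mid\mathcal G_t]=\frac{\nu_t}{T-t+1}\cdot\frac{T-t+1}{\nu_t}=1.$$

Moreover, $L_t$ depends only on the positions of the remaining visits, while $\gamma_{\sigma(t)}$ depends only on the order of the positive values. They are therefore conditionally independent, and

$$\mathrm E\sum_{t=1}^Tr(x_t)\le\mathrm E\sum_{t\le\tau_N}U_t(\gamma_{\sigma(t)})=\mathrm E\,{\sum}'\sum_{t\in B_m}U_t(\gamma_{\tau_m}).$$

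Apply Lemma 3 to each block, with $y=y_{m-1}$, $g=g_{\tau_m}$ and $c=\gamma_{\tau_m}$. Writing $d_m=|S_{w_m}(y_{m-1})|$, we obtain

$$\mathrm E\Lambda\le2\,\mathrm E\,{\sum}'\gamma_{\tau_m}d_m+\mathrm E\,{\sum}'\bar\eta_m\gamma_{\tau_m}^2. \tag{8}$$

*Step 2: the total shrinkage.* For each index in $\sum'$, property (P1) gives
$$|y_m|\le|P_{w_m}(y_{m-1})|+\eta_m\gamma_{\tau_m}=|y_{m-1}|-d_m+\eta_m\gamma_{\tau_m}.$$
Summing, we find

$${\sum}'d_m\le{\sum}'\eta_m\gamma_{\tau_m}. \tag{9}$$

Let $M_m$ be the average of $\gamma_{\tau_m},\dots,\gamma_{\tau_N}$, and let $M^*=\max_mM_m$, with $M^*=0$ if $N=0$. The quantity $|S_{A_t}(x_t)|$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal G_t$ and that $t$ is a visit, the mean of $\gamma_t$ is the average of the remaining positive values. Summing over $t$, and using $d_1=0$ and then (9), gives

$$\mathrm E\,{\sum}'\gamma_{\tau_m}d_m=\mathrm E\,{\sum}'M_md_m\le\mathrm E\Big[M^*{\sum}'\eta_m\gamma_{\tau_m}\Big].$$

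Given $\mathcal H$, the sequence $M_m=\mathrm E[\gamma_{\tau_N}\mid\mathcal H,\gamma_{\tau_1},\dots,\gamma_{\tau_{m-1}}]$ is a martingale. Doob's $L^2$ inequality yields $\mathrm E[(M^*)^2\mid\mathcal H]\le4v$. By the Cauchy–Schwarz inequality, $\mathrm E[M^*\gamma_{\tau_m}\mid\mathcal H]\le2v$.

Substituting in (8) gives $\mathrm E\Lambda\le\mathrm E[v\sum'(4\eta_m+\bar\eta_m)]$. Since $\mathrm EQ\le\frac12\mathrm E[v\sum'\eta_m]$, the lemma follows. □

It remains to control the term $W\,r(u)$ under (S2).

**Lemma 5.** *Let Assumptions 1 and 3 hold, and let $u=x_*$. In each coordinate,*
$$T\,r(u)\le|u|\sum_{t=1}^T\gamma_t. \tag{10}$$
*If $\|x_*\|\le D$ and (S2) is used, then $\mathrm E\sum_iW\,r(u)\le2DG\sqrt T$.*

*Proof.* Replacing one coordinate of $x_*$ by zero lowers the total regularization cost by $T\,r(u)$. It raises the total loss by at most $|u|\sum_t\gamma_t$. Optimality of $x_*$ gives (10).

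Condition on the multiset $\{\gamma_1,\dots,\gamma_T\}$, with $N\ge1$. The run of non-visits beginning at any fixed $t$ is stochastically no longer than the run beginning at $1$. The latter has mean $(T-N)/(N+1)\le T/N$.

The $t$th term of (4) is at most $\sqrt{(\sigma(t)-t)/t}$. Minkowski's inequality therefore bounds the conditional $L^2$ norm of $W$ by
$$\sum_{t=1}^T\sqrt{\frac{T}{Nt}}\le\frac{2T}{\sqrt N}.$$
By (10), $W\,r(u)\le|u|\,(W/T)\,(N\sum_t\gamma_t^2)^{1/2}$. The Cauchy–Schwarz inequality now gives

$$\mathrm E\sum_iW\,r(u)\le D\Big(\sum_i\mathrm E\Big[\frac{W^2N}{T^2}\sum_t\gamma_t^2\Big]\Big)^{1/2}\le2DG\sqrt T.\qquad\square$$

*Proof of Theorem 2.* In each case we take expectations in Lemma 1 and apply Lemma 4.

(a) Here $W=\Xi=0$ and $\eta_m=\bar\eta_m=\alpha$. The claim follows from (3) and (7).

(b) For $m\ge2$ we have $\bar\eta_m\le\alpha_{\tau_{m-1}}$. With the delayed start, (7) therefore gives
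$$\sum_i\mathrm E[Q+\Lambda]\le\tfrac{11}2G^2\sum_t\alpha_t\le11\alpha_0G^2\sqrt T.$$
Also $\mathrm E\sum_i\Xi\le D\,\mathrm E(\sum_t\|\gamma_t\|^2)^{1/2}\le DG\sqrt T$. Adding (3) and Lemma 5 proves the bound. With the ordinary start, $\Xi=0$, and the extra term $\bar\eta_1=\alpha_0$ contributes at most $\alpha_0n\bar\gamma^2$.

(c) Here $W=\Xi=0$ and $\eta_m=\bar\eta_m=\alpha_0/\sqrt m$. Summation by parts gives $\Delta\le D_\infty^2\sqrt N/(2\alpha_0)$. Lemma 4 gives $\mathrm E[Q+\Lambda]\le11\alpha_0\bar\gamma^2\,\mathrm E\sqrt N$.

(d) Here $W=0$. For $m\ge2$,
$$\eta_m=\bar\eta_m=\frac1{\mu\tau_{m-1}},\qquad \frac{1+\mu w_m}{\eta_m}=\mu\tau_m.$$
By (7), $\sum_i\mathrm E[Q+\Lambda]\le11G^2(1+\log T)/(2\mu)$.

Suppose $N\ge1$. The sum $\Delta$ telescopes, and strong convexity gives $r(u)\ge\mu u^2/2$. Thus $\Delta\le\mu\tau_1u^2/2\le\tau_1r(u)$. From (10) we also get $|u|\le2\sum_t\gamma_t/(\mu T)$. Hence
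$$\Delta+\Xi\le\gamma_{\tau_1}|u|\le\frac{2}{\mu T}\,\gamma_{\tau_1}\sum_t\gamma_t.$$
Finally, $\mathrm E[\gamma_{\tau_1}\sum_t\gamma_t\mid\mathcal H]=(\sum_t\gamma_t)^2/N\le\sum_t\gamma_t^2$. Therefore $\sum_i\mathrm E[\Delta+\Xi]\le2G^2/\mu$, which proves (d). □

**Remark 2.** The additive term for the ordinary start in (b) is necessary up to a constant. Take $n=T\ge3$, $r=\frac12\|\cdot\|_1$, and $f_t(x)=-x^{(\pi(t))}$ for a random permutation $\pi$. Then $x_*=0$ and $G=\bar\gamma=1$. The first coordinate visited is set to $\alpha_0/2$ and stays there, while the others stay at zero. The regret is $\alpha_0(n-1)/4$.

Our result also gives a rate for stochastic programming. It strengthens the convergence statement of [15, Theorem 2] by removing the assumptions on the gaps and the iterates.

**Theorem 3.** *Let Assumptions 1 and 3 hold with i.i.d. pairs $(f_t,\gamma_t)$. Suppose that $F=\mathrm Ef_1+r$ is finite on $\operatorname{dom}r$ and has a minimizer of norm at most $D$. With the ordinary start and $\alpha=D/(G\sqrt{11T})$,*
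$$\mathrm EF\Big(\frac1T\sum_{t=1}^Tx_t\Big)-\min F\le\frac{\sqrt{11}\,DG}{\sqrt T}.$$

*Proof.* Let $u$ be that minimizer. Since $x_t$ is independent of $f_t$, we have $\mathrm ER(T;u)=\sum_t\{\mathrm EF(x_t)-F(u)\}$. Apply Theorem 2(a) and Jensen's inequality. □

## 5 A Matching Lower Bound

Consider the instances of (1) with $r=\lambda\|\cdot\|_1$ that satisfy the following conditions.

- At every $x$, the support of $\nabla f_t(x)$ is exactly $I_t$, with $|I_t|\le s$ and $\|\nabla f_t(x)\|_\infty\le\bar\gamma$.
- The gaps satisfy $t-p_t^{(i)}\le K$, and $\|x_*\|\le D$.

Define
$$\mathcal R=D\sqrt{T\big(s\bar\gamma^2+K\min\{n\lambda^2,\ s\bar\gamma\lambda\}\big)}.$$
Theorem 1(a), with $G^2=s\bar\gamma^2$ and $H=s\bar\gamma$, shows that CL-FOBOS achieves $R(T)\le\sqrt2\,\mathcal R$ on this class.

**Theorem 4.** *Let $2\le s\le n$, $9n/s\le K\le T/100$, and $0<\lambda<\bar\gamma/2$. For every local method, some instance in this class has*
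$$\mathrm ER(T)\ge\mathcal R/130.$$
*The method may be randomized, may know all the parameters, and may observe each $f_t$ completely.*

The proof uses two random instances. The first is the classical construction with random signs (see [1]). The second inserts rare pauses that the method cannot anticipate. It produces a factor $\sqrt K$, as delayed feedback does in [16], although here there is no delay in the feedback.

**Lemma 6.** *Let $Z$ be a sum of independent centered variables bounded by $1$ in absolute value, and suppose $V=\mathrm EZ^2\ge1$. Then $\mathrm E[Z]_+\ge\sqrt V/4$.*

*Proof.* We have $\mathrm EZ^4\le3V^2+V\le4V^2$. Hölder's inequality gives $\mathrm E|Z|\ge V^{3/2}/(\mathrm EZ^4)^{1/2}\ge\sqrt V/2$. Since $Z$ is centered, $\mathrm E[Z]_+=\mathrm E|Z|/2$. □

*Proof of Theorem 4.* We draw the instance independently of the method. By conditioning on its internal randomness and averaging, it suffices to treat deterministic methods. Put $s_0=\lfloor s/2\rfloor\ge s/3$. Each construction uses $n_0\ge s_0$ *core* coordinates, and we set $\beta=D/(2\sqrt{n_0})$.

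*The losses.* Let $\varphi(0)=0$, and let $\varphi'$ equal $-1$ on $(-\infty,\beta]$, equal $-\lambda/(2\bar\gamma)$ on $[2\beta,\infty)$, and interpolate linearly between them. For $0<|c|\le\bar\gamma$, put
$$\ell_c(y)=|c|\,\varphi(-\operatorname{sgn}(c)\,y).$$
This function is convex and differentiable, with $0<|\ell_c'|\le\bar\gamma$. It satisfies $\ell_c(y)\ge cy$, with equality for $|y|\le\beta$. We take
$$f_t(x)=\sum_{i\in I_t}\ell_{c_t^{(i)}}(x^{(i)}),$$
and put $c_t^{(i)}=0$ for $i\notin I_t$. We have $\ell_c'\ge-\lambda/2$ on $[2\beta,\infty)$ and $\ell_c'\le\lambda/2$ on $(-\infty,-2\beta]$. Hence $x_*$ exists and its coordinates lie in $[-2\beta,2\beta]$.

The non-core coordinates are visited cyclically, in groups of at most $s_0$, with coefficient $-\lambda/2$. Their gaps are at most $n/s_0\le K$. Each costs at least $\lambda|y|/2$ per iteration at the value $y$, and nothing at zero. So they vanish in $x_*$ and contribute nonnegative regret. In particular, $\|x_*\|\le2\beta\sqrt{n_0}=D$.

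Comparison with the values $0$ and $\beta$ shows that the regret of a core coordinate is at least

$$\sum_{t=1}^T\big(c_tx_t+\lambda|x_t|\big)+\beta\Big[-\sum_{t=1}^T(c_t+\lambda)\Big]_+. \tag{11}$$

*First instance.* Take $n_0=s_0$. Visit all core coordinates at every iteration, with $c_t=-\lambda+\varepsilon_t\bar\gamma/2$ for independent uniform signs $\varepsilon_t$. The first sum in (11) has nonnegative expectation. Lemma 6 gives

$$\mathrm ER(T)\ge\frac{n_0\beta\bar\gamma\sqrt T}{8}=\frac{D\bar\gamma\sqrt{s_0T}}{16}\ge\frac{D\bar\gamma\sqrt{sT}}{28}. \tag{12}$$

*Second instance.* Put

$$q=\Big\lfloor\min\Big\{\frac n{s_0},\frac{\bar\gamma}{2\lambda}\Big\}\Big\rfloor,\quad n_0=s_0q,\quad L=K-q,\quad \pi=\frac qL,\quad J=\Big\lfloor\frac{T-K}{2q}\Big\rfloor.$$

Then $1\le q\le K/3$, $\pi\le1/2$, and $n_0\ge\frac1{12}\min\{n,s\bar\gamma/\lambda\}$.

Divide the core into $q$ groups of size $s_0$. A *sweep* visits these groups in a fixed order during $q$ iterations. A *pause* consists of $L$ iterations with no visit to the core. Let $\xi_1,\dots,\xi_J$ be independent Bernoulli variables with mean $\pi$. Call $j\ge1$ *live* if $j\le J$ and $\xi_1+\dots+\xi_{j-1}<\pi J$.

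Perform sweeps $0,1,2,\dots$ as follows, stopping at time $T$.

- In sweep $0$, the $k$th group has coefficient $-\lambda k$.
- A live sweep $j$ has coefficient $-2\lambda q$. It is preceded by a pause exactly when $\xi_j=1$.
- Every other sweep has coefficient $-\lambda q$ and no pause.

All coefficients have magnitude at most $\bar\gamma$, and all gaps are at most $q+L=K$. The live indices form an initial segment, and there are fewer than $\pi J+1$ pauses. Hence every live sweep ends by time
$$(J+1)q+(\pi J+1)L=2qJ+K\le T.$$

Fix a core coordinate. Over its block ending in sweep $j$, the sum of $c_t+\lambda$ equals $\lambda L(\xi_j-\pi)$ if $j$ is live, and equals zero otherwise. By locality, the value held during a live block was chosen in sweep $j-1$. Both this value and the event that $j$ is live depend only on $\xi_1,\dots,\xi_{j-1}$. Thus every completed block contributes a nonnegative expectation to the first sum in (11). The fewer than $q$ iterations after the last visit also contribute nonnegatively.

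Let $Z=\sum_{j=1}^J(\pi-\xi_j)$. If $Z>0$, all indices $1,\dots,J$ are live. The second term of (11) is therefore always at least $\beta\lambda(L[Z]_+-q)$.

Since $Jq\ge(T-K)/2-q\ge0.49\,T$, the variance of $Z$ satisfies $J\pi(1-\pi)\ge T/(5L)\ge1$. Using Lemma 6, $L\ge2K/3$ and $T\ge100K$, we get

$$L\,\mathrm E[Z]_+-q\ge\frac14\sqrt{\frac{LT}5}-\frac K3\ge\Big(\frac1{11}-\frac1{30}\Big)\sqrt{KT}\ge\frac{\sqrt{KT}}{18}.$$

Summing over the core gives

$$\mathrm ER(T)\ge\frac{D\lambda\sqrt{n_0KT}}{36}\ge\frac{D}{125}\sqrt{KT\min\{n\lambda^2,\ s\bar\gamma\lambda\}}. \tag{13}$$

Because $28^2+125^2<130^2$, one of (12) and (13) is at least $\mathcal R/130$. □

The proof of (12) does not use locality. Without its non-core coordinates, that instance satisfies Assumption 3 with $G^2=s_0\bar\gamma^2$. Hence Theorem 2(a) is optimal up to an absolute constant even among methods that update every variable.

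**Remark 3.** Run CL-FOBOS with (S2) on the instances above. Once a coordinate exceeds $2\beta$ in magnitude, the shrinkage is larger than any outward gradient step. By induction, $|x_t^{(i)}|\le2\beta+\alpha_0\bar\gamma$. Thus the assumptions of [15] hold with distance and subgradient bounds independent of $K$ and $T$. By (13), the coefficient of $\sqrt T$ in a bound such as (2) must nevertheless grow at least like $\sqrt K$.

## 6 Conclusion

The cost of component-wise lazy evaluation depends on the order of the samples. For arbitrary orders, the worst-case regret grows like $\sqrt{KT}$, and CL-FOBOS attains the minimax value for L1 regularization up to an absolute constant. For independent or shuffled samples, it attains the rates of dense methods for every regularizer satisfying Assumption 1, without knowing the feature frequencies or bounding the gaps.

The random-order bounds hold in expectation and use the one-dimensional structure of the proximal maps. High-probability bounds, repeated passes with reshuffling, and block regularizers such as the group lasso remain to be studied.
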